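# How Sharp Is Sub-Weibull Chaining? A Worst-Case Process and an Optimal Comparison Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a constant, a Gaussian process dominates every sub-Gaussian process with the same metric, on every subset of indices and under every drift. We determine what remains of this principle for sub-Weibull increments with tail parameter $0<\theta<2$. On any $N$-point subset of $\mathbb R^d$ we construct one sub-Weibull process that dominates all others up to the factor $\min\{d,\log\log N\}^{1/\theta-1/2}$, and we prove that this factor is optimal. Processes that are linear in the index can lose $(\log N)^{1/\theta-1/2}$. The construction thresholds Gaussian fields at many scales. The lower bound shows that heavy-tailed maxima can occur at only a limited number of scales. As an application, we determine how far the information-theoretic Dudley bound of Zhang, Li, Tian and Sun (2026) can be improved by exploiting the particular process. For our process it is sharp simultaneously for every candidate set and every gold reward, up to a constant factor and an additive $(\log\log N)^{1/\theta}$ times the diameter. This additive term is unavoidable.

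**Keywords:** sub-Weibull processes, comparison inequalities, chaining, selection bias, heavy-tailed rewards.

## 1 Introduction

Chaining bounds the expected supremum of a process using only the tails of its increments. For sub-Gaussian tails and a Euclidean metric, the theory has a strong converse. The Gaussian process $\langle G,t\rangle$ attains the generic chaining bound on all index sets at once (Talagrand, 1987), and remains the worst case after adding any drift (Liu, 2025; van Handel, 2025).

Zhang et al. (2026) develop maximal, Dudley-type and information-theoretic inequalities for heavier tails, motivated by reward errors in language model alignment. Their entropy terms carry the exponent $1/\theta$ in place of $1/2$. They ask how sharp their constants and exponents are in structured or high-dimensional problems, and whether localization helps.

The usual sharpness examples do not settle this, because they choose the process after the candidate set. A reward model is fixed first and is then optimized over many candidate sets at many resolutions. We therefore ask whether a *single* process can attain the heavy-tailed bounds everywhere.

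For a finite set $T\subset\mathbb R^d$, let $\mathcal S_\theta(T)$ be the class of centered processes with
$$\|X_s-X_t\|_{\psi_\theta}\le|s-t|,\qquad \|Z\|_{\psi_\theta}=\inf\{c>0:\mathbb Ee^{|Z/c|^\theta}\le2\}.$$
The *comparison constant* $K_\theta(T)$ is the infimum of those $K>0$ for which some $X\in\mathcal S_\theta(T)$ satisfies
$$\mathbb E\max_{t\in T}(Y_t+m_t)\le\mathbb E\max_{t\in T}(KX_t+m_t)\quad\text{for all }Y\in\mathcal S_\theta(T),\ m\in\mathbb R^T.\tag{1}$$
Sending $m$ to $-\infty$ outside $A$ shows that (1) then holds on every nonempty $A\subset T$. Our contributions are as follows.

1. **A worst-case process.** On every $N$-point set we construct a process satisfying (1) with $K\lesssim\min\{d,\log\log N\}^{1/\theta-1/2}$ (Section 3).
2. **A matching lower bound.** On a discrete torus, localization improves the exponent from $1/\theta$ to $1/2$ for every process at most scales. Hence this factor is optimal (Section 4).
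3. **Sharpness for reward selection.** The same process attains the information-theoretic Dudley bound for all gold rewards, up to a constant and an additive term of optimal order (Section 5).

### Related Work

*Comparison theorems.* The case $\theta=2$ of (1), with $K=O(1)$, is Theorem 1.3 of van Handel (2025), building on Talagrand (1987) and Liu (2025). Khribch and Chérief-Abdellatif (2026) show that dominating sub-exponential vectors by a Laplace vector has a dimension-dependent cost. That obstruction concerns linear processes and a specified dominating law. Ours applies to every possible dominating process.

*Lower bounds for suprema.* Talagrand (1990) shows that majorizing measures are necessary for all processes in an Orlicz increment class to be bounded. His extremal process depends on a measure on the index set. Latała and Tkocz (2015) characterize suprema of canonical processes with regular moments, and Pathak and Zhivotovskiy (2026) prove Gaussian-order lower bounds for a class of random vectors. These last two works concern linear processes, which cannot reach our factor (Example 1).

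*Borrowed tools.* Lemma 1 is a variant of standard generic chaining. Lemma 3 is a form of Talagrand's Gaussian lower bound, proved by the method of Zadik (2026) with a variational step from Liu (2025). Contracting short distances is a familiar device in metric embeddings (Bartal, 1996). Theorem 2 uses the square-function idea of quantitative differentiation (Dorronsoro, 1985). The partitions in Theorem 4 use a coding argument as in Chu and Raginsky (2023).

### Overview

Section 2 introduces the functionals, Sections 3–5 state the results, and the appendix contains the proofs. The table summarizes them.

| Object | Known | This paper |
|---|---|---|
| Finite maxima | $(\log n)^{1/\theta}$ for independent Weibull variables | One process for all separated subsets above polylogarithmic size (Corollary 1) |
| Localization | Exponent $1/\theta$ at every scale | Exponent $1/2$ on small cubes at most scales (Theorem 2) |
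| Comparison | $K_2\asymp1$ | Sharp order of $K_\theta$ (Theorem 3) |
| Multiscale selection | Shifted-log upper bound | Simultaneous converse (Theorem 4) |

### Notation

Throughout, $0<\theta<2$, $N\ge16$, and $T\subset\mathbb R^d$ has between $2$ and $N$ points. Put
$$a=\frac1\theta-\frac12>0,\qquad \ell=\min\{d,\log\log N\}.$$
The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve constants depending only on $\theta$. Balls $B(t,r)$ are closed. We use the standard equivalence (Vladimirova et al., 2020)
$$\|Z\|_{\psi_\theta}\asymp\sup_{q\ge1}q^{-1/\theta}\|Z\|_q.\tag{2}$$

## 2 Preliminaries on Selection Bias

### 2.1 Selectors with a prescribed law

For an integrable process $X$ and a probability measure $\mu$ on $T$, define
$$F_X(\mu)=\inf_{m\in\mathbb R^T}\Big\{\mathbb E\max_t(X_t+m_t)-\int m\,d\mu\Big\}.$$
This is the dual form of Fernique's functional. The following properties follow directly from the definition and Jensen's inequality.

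- **(F1)** If $W\sim\mu$ is coupled with $X$ in any way, then $\mathbb EX_W\le F_X(\mu)$. Equality holds if $W$ maximizes $X+m$ over a fixed set $A$. Also, $F_X(\mu)\le\mathbb E\max_AX$ whenever $\mu(A)=1$.
- **(F2)** $F_X$ is monotone in $X$, and $F_{\lambda X+m}(\mu)=\lambda F_X(\mu)+\int m\,d\mu$ for $\lambda>0$ and deterministic $m$.
- **(F3)** $F_X\ge F_{\mathbb E[X\mid\mathcal G]}$ for every $\sigma$-field $\mathcal G$.

### 2.2 A chaining functional

For $n\ge0$, put
$$r_n(t)=\min\{r\ge0:\mu(B(t,r))\ge e^{-2^n}\},\qquad b_n=2^{n/\theta}\int r_n\,d\mu.$$
Let $\bar t=\int t\,d\mu$, $D=\int|t-\bar t|\,d\mu$ and $u(t)=2+|t-\bar t|/D$. Define
$$R=D\int u\log^{1/\theta}u\,d\mu,\qquad \Gamma(\mu)=R+\sum_{n\ge0}b_n.$$
For a point mass set $R=\Gamma=0$. Our estimates are trivial in that case, so the proofs assume $D>0$. Since $\mu(B(\bar t,2D))\ge1/2$,
$$r_n(t)\le Du(t),\qquad\int u\,d\mu=3,\qquad D\lesssim R.\tag{3}$$

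**Lemma 1 (Chaining).** If $Y\in\mathcal S_\theta(T)$ and $W\sim\mu$ is coupled with $Y$ in any way, then $\mathbb EY_W\lesssim\Gamma(\mu)$.

**Lemma 2 (Levels above the dimension).** There is $n_1$ with $2^{n_1}\lesssim d$ such that $\sum_{n>n_1}b_n\lesssim b_{n_1}+R$ for every $\mu$.

**Lemma 3 (Gaussian lower bound).** Let $H$ be a centered Gaussian process on $T$. Suppose that numbers $\sigma_n(t)\ge0$ satisfy $\mu\{s:\|H_s-H_t\|_2<\sigma_n(t)\}\le e^{-2^n}$ for all $n\ge0$ and $t\in\operatorname{supp}\mu$. Then
$$F_H(\mu)\ge\frac1{48}\sum_{n\ge0}2^{n/2}\int\sigma_n\,d\mu.$$

## 3 A Worst-Case Sub-Weibull Process

### 3.1 Why linear processes are insufficient

A *$j$-cube* is a set isometric to a dilate of $\{-1,1\}^j\subset\mathbb R^j$.

**Lemma 4.** Let $Q\subset T$ be a $j$-cube of diameter $\Delta$. Every ball of radius $\Delta/4$ contains at most a fraction $e^{-j/8}$ of $Q$. Moreover, some $Y\in\mathcal S_\theta(T)$ satisfies $\mathbb E\max_QY\gtrsim j^{1/\theta}\Delta$.

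**Example 1.** Let $T=\{-1,1\}^j$, and suppose $X_t=\langle Z,t\rangle$ belongs to $\mathcal S_\theta(T)$. Then $\mathbb E\max_TX=\sum_i\mathbb E|Z_i|\lesssim j$. By Lemma 4, (1) requires $K\gtrsim j^a\asymp(\log|T|)^a$. This covers canonical Weibull processes and scale mixtures of $\langle G,t\rangle$.

### 3.2 The construction

We first arrange that each pair of points is sensitive to only $O(\log N)$ scales above its own distance.

**Lemma 5.** For every integer $k$ there is a map $f_k:T\to\mathbb R^N$ with
$$|s-t|-2^{k-1}\le|f_k(s)-f_k(t)|\le|s-t|,$$
and with $f_k(s)=f_k(t)$ whenever $2N^2|s-t|\le2^k$.

Set
$$\tau=1/200,\qquad\kappa=\tau^2/8,\qquad L=\lceil\log_2(4N^2)\rceil.$$
Let $n_0$ be the least $n\ge0$ with $e^{\kappa2^n}\ge2L$, so that $2^{n_0}\asymp\log\log N$. Split the finite set of scales $\mathcal K=\{\lfloor\log_2|s-t|\rfloor:s\ne t\in T\}$ into blocks $\mathcal K_i=\mathcal K\cap[iL,(i+1)L)$, $i\in\mathbb Z$.

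For $n\ge n_0$ and $k\in\mathcal K$, take independent centered Gaussian fields with covariance
$$\mathbb EG^{n,k}_sG^{n,k}_t=\exp\big(-4^{-k}|f_k(s)-f_k(t)|^2\big).$$
With empty maxima equal to zero, define
$$Z^{n,k}_t=2^k\big(G^{n,k}_t-\tau2^{n/2}\big)_+,\qquad V^n_t=\sum_i\max_{k\in\mathcal K_i}Z^{n,k}_t,\qquad V_t=\sum_{n\ge n_0}2^{an}(V^n_t-\mathbb EV^n_t).$$
Let $\zeta$ be standard exponential and $G$ standard Gaussian in $\mathbb R^d$, independent of each other and of the fields. Our process is
$$X^*_t=c_\theta\big(\zeta^a\langle G,t\rangle+V_t\big).$$
Each $Z^{n,k}_t$ is nonzero only with probability exponentially small in $2^n$. For $n\ge n_0$, this pays for a maximum over $L$ scales.

**Theorem 1 (Simultaneous lower bound).** If $c_\theta>0$ is small enough, then $X^*\in\mathcal S_\theta(T)$, and every $\mu$ satisfies
$$R+\sum_{n\ge0}2^{-an}b_n+\sum_{n\ge n_0}b_n\lesssim F_{X^*}(\mu).\tag{4}$$
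Consequently,
$$\Gamma(\mu)\lesssim\ell^aF_{X^*}(\mu)\qquad\text{and}\qquad\Gamma(\mu)\lesssim F_{X^*}(\mu)+\ell^{1/\theta}D.\tag{5}$$

Only the levels below $n_0$ incur a loss. In particular, large subsets incur none.

**Corollary 1 (Heavy-tailed Sudakov minoration).** There is an absolute constant $C_0$ such that every $\varepsilon$-separated $A\subset T$ with $|A|\ge(\log N)^{C_0}$ satisfies
$$\mathbb E\max_AX^*\gtrsim\varepsilon\log^{1/\theta}|A|.$$

## 4 Localization and the Optimal Comparison Constant

### 4.1 Heavy tails cannot be active at every scale

Fix integers $j,M\ge1$ and put $P=2^{M+2}$. Consider the discrete torus
$$T_{j,M}=\big\{\iota(x):x\in(2\pi/P)\mathbb Z^j\big\}\subset\mathbb R^{2j},\qquad\iota(x)=(e^{\mathrm ix_1},\dots,e^{\mathrm ix_j}).$$
For $h\in\mathcal H=\{2\pi2^l/P:0\le l<M\}$, the set
$$Q(x,h)=\{\iota(x+h\sigma):\sigma\in\{-1,1\}^j\}$$
is a $j$-cube in $T_{j,M}$ of diameter $2\sqrt j\sin h\ge h\sqrt j$.

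**Theorem 2 (Gaussian rates at most scales).** Every centered process on $T_{j,M}$ with $\|X_s-X_t\|_2\le|s-t|$ satisfies
$$\sum_{h\in\mathcal H}\operatorname*{avg}_x\bigg(\frac{\mathbb E\max_{Q(x,h)}X}{h\sqrt j}-\sqrt j\bigg)_+^2\le7\cdot2^j.$$
In particular, when $M=2^j$, some $j$-cube $Q\subset T_{j,M}$ has $\mathbb E\max_QX\le4\sqrt j\operatorname{diam}Q$.

The bound $7\cdot2^j$ does not depend on the number of scales. On the cube $Q$, the sub-Weibull maximal and Dudley inequalities both give order $j^{1/\theta}\operatorname{diam}Q$. Thus every process has a subset on which they overshoot by a factor of order at least $j^a$.

For $M=2^j$ and $N=|T_{j,M}|$, the cube has $2^j\asymp\log N/\log\log N$ points. Hence the polylogarithmic threshold in Corollary 1 is necessary, apart from the value of $C_0$.

### 4.2 The comparison theorem

**Theorem 3 (Optimal sub-Weibull comparison).** For all $d\ge1$ and $N\ge16$,
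$$\sup\{K_\theta(T):T\subset\mathbb R^d,\ 2\le|T|\le N\}\asymp\min\{d,\log\log N\}^{1/\theta-1/2}.$$
The process $X^*$ achieves the upper bound.

In particular, for $\theta<2$ no process on infinite-dimensional Hilbert space plays the role of the Gaussian process.

The definition of $K_\theta$ applies to any finite metric space. Let $c_2(T)$ denote the least distortion of an embedding of $T$ into Hilbert space.

**Corollary 2.** Every metric space with between $2$ and $N$ points satisfies
$$c_2(T)\lesssim K_\theta(T)\lesssim c_2(T)(\log\log N)^a.$$

## 5 Applications to Selection with Heavy-Tailed Rewards

Regard $A\subset T$ as a set of candidate responses, $m$ as the gold reward, and $X$ as the error of the proxy reward. Suppose the differences $X_s-X_t$, $s\ne t$, have no atoms, as is true for $X^*$. Then
$$W=\arg\max_{t\in A}(m_t+X_t)$$
is almost surely unique, and $\mathbb EX_W$ is the amount by which the proxy overstates its reward. Let $\mu$ be the law of $W$.

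Let $e(A)$ be the covering radius of $A$. Take increasing partitions whose level-$k$ cells lie in balls of radius $2^{-k}e(A)$, each centered in the parent cell, and let $[W]_k$ be the cell containing $W$. Since $W$ is a function of $X$, the information-theoretic Dudley bound of Zhang et al. (2026, Section 4.3) reads
$$\mathbb EX_W\le e(A)\sum_{k\ge1}2^{1-k}\Big(2^{1/\theta}\,\mathbb E\log^{1/\theta}\Big(A_\theta+\frac1{\mu([W]_k)}\Big)+2\Big).\tag{6}$$
Here $A_\theta\ge1$ is their shift, fixed as a function of $\theta$. Let $\mathsf C(A,\mu)$ be the infimum of the right side over all such partitions.

**Theorem 4 (Simultaneous sharpness).**

(i) For $X=X^*$, every $A\subset T$ with $|A|\ge2$, and every gold reward $m$,
$$\mathbb EX^*_W\le\mathsf C(A,\mu)\lesssim\mathbb EX^*_W+\ell^{1/\theta}\operatorname{diam}A.$$

(ii) For $d\ge2$ there is $T\subset\mathbb R^d$ with $|T|\le N$ such that every $X\in\mathcal S_\theta(T)$ with atomless differences admits $A\subset T$, $|A|\ge2$, and $m$ with
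$$\mathbb EX_W\lesssim\ell^{1/2}\operatorname{diam}A,\qquad\mathsf C(A,\mu)\gtrsim\ell^{1/\theta}\operatorname{diam}A.$$

By (i), even full knowledge of the process cannot in general improve (6) beyond a constant factor and the stated additive term. By (ii), an improvement of that additive order is available somewhere for every such process.

**Corollary 3 (One stress test for all reference policies).** There is $K\lesssim\ell^a$ with the following property. For every $Y\in\mathcal S_\theta(T)$, gold reward $m$ and reference policy $\pi_0$, replacing $Y$ by $KX^*$ does not decrease either
$$\mathbb E\max_{i\le n}(m_{t_i}+Y_{t_i})\qquad\text{or}\qquad\mathbb E\,\lambda\log\int e^{(m_t+Y_t)/\lambda}\,d\pi_0(t).$$
Here $n\ge1$, $\lambda>0$, and the $t_i$ are i.i.d. from $\pi_0$, independently of the errors.

These are the proxy values of best-of-$n$ and of KL-regularized alignment.

## 6 Conclusions and Discussions

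One process attains the heavy-tailed chaining bounds at all but the lowest entropy levels. The exception is forced by the fact that a Lipschitz map into $L_2$ is nearly linear at most scales. The construction and the obstruction meet at entropy $\min\{d,\log\log N\}$.

We have not optimized the dependence on $\theta$ or the exponent $C_0$. Corollary 3 does not cover Rényi-constrained policies. Whether $X^*$ is also extremal for them remains open.

# Appendix

## A Proofs for Section 2

We first construct nets. Scan $\operatorname{supp}\mu$ in increasing order of $r_n$, keeping $t$ if $B(t,r_n(t))$ is disjoint from the balls already kept. This gives a set $T_n$ and a map $\pi_n:\operatorname{supp}\mu\to T_n$ with
$$|T_n|\le e^{2^n},\qquad|t-\pi_n(t)|\le2r_n(t).\tag{7}$$
For large $n$, we have $r_n(t)=0$ and $\pi_n(t)=t$ throughout $\operatorname{supp}\mu$.

### A.1 Proof of Lemma 1

Choose $t_*\in\operatorname{supp}\mu$ with $|t_*-\bar t|\le D$. Let $\mathcal E_n$ be the event that
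$$|Y_x-Y_y|\le2^{(n+3)/\theta}|x-y|\quad\text{for all }x\in T_n,\ y\in T_{n+1}\cup\{t_*\}.$$
There are at most $2e^{3\cdot2^n}$ pairs, and each fails with probability at most $2e^{-8\cdot2^n}$. Let $\nu$ be the least $n\ge0$ such that $\mathcal E_i$ holds for all $i\ge n$. Then $\nu$ is almost surely finite and $\mathbb P(\nu=n+1)\le4e^{-5\cdot2^n}$.

Telescoping along $t_*,\pi_\nu(t),\pi_{\nu+1}(t),\dots$ and using (3) and (7), we get
$$Y_t-Y_{t_*}\lesssim2^{\nu/\theta}Du(t)+\sum_n2^{n/\theta}r_n(t),\qquad t\in\operatorname{supp}\mu.$$
Considering separately whether $2^\nu\le\log u$ gives
$$2^{\nu/\theta}u\le u\log^{1/\theta}u+2^{\nu/\theta}e^{2^\nu}.$$
The last term has expectation $\lesssim1$. Put $t=W$ and take expectations. ∎

### A.2 Proof of Lemma 2

Let $\lambda=2^{-1-1/\theta}$. A ball of radius $4$ in $\mathbb R^d$ splits into at most $(1+16/\lambda)^d$ sets of diameter at most $\lambda$. Let $n_1$ be the least $n$ with $e^{2^n/2}\ge(1+16/\lambda)^d$. Fix $n\ge n_1$ and write $p=2^n$.

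By (7), the set $A_k=\{t\in\operatorname{supp}\mu:2^k\le r_n(t)<2^{k+1}\}$ splits into at most $e^{3p/2}$ pieces of diameter at most $\lambda2^k$. If $t\in A_k$ has $r_{n+1}(t)>\lambda r_n(t)$, its piece has mass below $e^{-2p}$. Such points of $A_k$ therefore have total mass at most $e^{-p/2}$.

We use this when $2^k\le De^{p/4}$. For the other $k$, (3) gives $u>e^{p/4}$ on $A_k$. Hence
$$\int r_{n+1}\,d\mu\le\lambda\int r_n\,d\mu+4De^{-p/4}+D\int u\mathbf 1\{u>e^{p/4}\}\,d\mu.$$
Multiplying by $2^{(n+1)/\theta}$ gives $b_{n+1}\le b_n/2+\epsilon_n$, where $\sum_n\epsilon_n\lesssim D+R\lesssim R$. Sum over $n\ge n_1$. ∎

### A.3 Proof of Lemma 3

Write $H_t=\langle g,v_t\rangle$ with $g$ a standard Gaussian vector. Let $W\sim\mu$ be independent of $g$, and set
$$O_\lambda=\lambda v_W+g,\qquad I(\lambda)=I(W;O_\lambda),\qquad\operatorname{mmse}(\lambda)=\mathbb E|v_W-\mathbb E[v_W\mid O_\lambda]|^2.$$

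**Step 1: Estimation error.** For fixed $m$, the function
$$\Phi(\lambda)=\max_t\big\{H_t+m_t-\tfrac\lambda2|v_t-v_W|^2\big\}$$
is piecewise linear and at least $H_W+m_W$. Its derivative is $-|v_{\hat t}-v_W|^2/2$ almost everywhere, where $\hat t$ is the maximizer, with ties broken in a fixed order. Expanding the square shows that $\hat t$ is a function of $O_\lambda$. Its mean squared error is therefore at least $\operatorname{mmse}(\lambda)$. Integrating, taking expectations and minimizing over $m$ gives
$$F_H(\mu)\ge\frac12\int_0^\infty\operatorname{mmse}(\lambda)\,d\lambda.$$

**Step 2: Ball masses.** Let $W'$ be a conditionally independent copy of $W$ given $O_\lambda$. Then $I(W;W')\le I(\lambda)$ and $\mathbb E|v_W-v_{W'}|^2=2\operatorname{mmse}(\lambda)$. Put
$$\Lambda_t(\lambda)=-\log\int e^{-\lambda^2|v_s-v_t|^2}d\mu(s).$$
The Donsker–Varadhan inequality, applied conditionally on $W=t$, gives
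$$\int\Lambda_t(\lambda)\,d\mu(t)\le I(\lambda)+2\lambda^2\operatorname{mmse}(\lambda).$$
The identity $I'(\lambda)=\lambda\operatorname{mmse}(\lambda)$ of Guo et al. (2005) and Fubini's theorem give $\int_0^\infty I(\lambda)\lambda^{-2}d\lambda=\int_0^\infty\operatorname{mmse}(\lambda)\,d\lambda$. Thus
$$\int\!\!\int_0^\infty\Lambda_t(\lambda)\lambda^{-2}\,d\lambda\,d\mu(t)\le6F_H(\mu).$$
If $\lambda\sigma_n(t)\ge2^{n/2}$, then $\Lambda_t(\lambda)\ge2^n-\log2\ge2^n/4$. Therefore
$$\Lambda_t(\lambda)\ge\frac18\sum_n2^n\mathbf 1\{\lambda\sigma_n(t)\ge2^{n/2}\}.$$
Integrating against $\lambda^{-2}\,d\lambda\,d\mu(t)$ proves the lemma. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 4

Two vertices in a ball of radius $\Delta/4$ differ in at most $j/4$ coordinates. Hoeffding's inequality gives the first claim.

Let $U$ be uniform on $Q$ and put $Y'_t=j^{1/\theta}(\Delta/4-|t-U|)_+$. By the first claim,
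$$\|Y'_s-Y'_t\|_q\le j^{1/\theta}(2e^{-j/8})^{1/q}|s-t|\lesssim q^{1/\theta}|s-t|.$$
By (2), $Y_t=c(Y'_t-\mathbb EY'_t)$ belongs to $\mathcal S_\theta(T)$ for small $c$. Evaluating at $t=U$ gives $\max_QY\ge c(1-e^{-j/8})j^{1/\theta}\Delta/4$. ∎

### B.2 Proof of Lemma 5

Embed $T$ isometrically in $\mathbb R^N$ and put $\eta=2^{k-1}/N^2$. For each coordinate $i$, let $J_i=\bigcup_{t\in T}[t_i,t_i+\eta]$ and define
$$f_k(t)_i=\int_0^{t_i}\mathbf 1\{x\notin J_i\}\,dx.$$
Each coordinate difference shrinks in absolute value by an amount in $[0,N\eta]$. Distances therefore shrink by an amount in $[0,N^{3/2}\eta]\subset[0,2^{k-1}]$. If $|s-t|\le\eta$, the interval between $s_i$ and $t_i$ lies in $J_i$ for every $i$, so $f_k(s)=f_k(t)$. ∎

### B.3 Proof of Theorem 1

The Gaussian tail bound gives
$$\mathbb P(Z^{n,k}_t>0)\le e^{-4\kappa2^n},\qquad\mathbb EZ^{n,k}_t\le2^ke^{-4\kappa2^n}.\tag{8}$$
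Since $\mathcal K$ is finite, the series defining $V_t$ converges in every $L_q$, $q<\infty$.

**Step 1: Increments.** Fix $s\ne t$, $q\ge1$ and $n\ge n_0$. Put $\delta=|s-t|$ and $\Delta_k=|Z^{n,k}_s-Z^{n,k}_t|$. Then $\Delta_k\le2^k|G^{n,k}_s-G^{n,k}_t|$, and $\Delta_k$ vanishes outside an event of probability at most $2e^{-4\kappa2^n}$. By Cauchy–Schwarz,
$$\mathbb E\Delta_k^q\le\big(C\sqrt q\min\{\delta,2^k\}\big)^qe^{-2\kappa2^n}.$$
Lemma 5 gives $\Delta_k=0$ when $2^k\ge2N^2\delta$. The set $J=\{k\in\mathcal K:\delta<2^k<2N^2\delta\}$ has at most $L$ elements and meets at most two blocks. Hence
$$|V^n_s-V^n_t|\le2\max_{k\in J}\Delta_k+\sum_{2^k\le\delta}\Delta_k.$$
Bound the $q$-th power of the maximum by the sum of the $q$-th powers, and use $L\le e^{\kappa2^n}$. Apply Minkowski's inequality to the second term. This yields $\|V^n_s-V^n_t\|_q\lesssim\delta\sqrt q\,e^{-\kappa2^n/q}$, and so
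$$\|V_s-V_t\|_q\lesssim\delta\sqrt q\sum_{n\ge0}2^{an}e^{-\kappa2^n/q}\lesssim\delta q^{1/\theta}.$$
Also $\|\zeta^a\langle G,s-t\rangle\|_q\lesssim\delta q^{a+1/2}=\delta q^{1/\theta}$. By (2), $X^*\in\mathcal S_\theta(T)$ for small $c_\theta$.

Now fix $\mu$ and write $F=F_{X^*}(\mu)$. By (F2), (F3) and independence, $F$ dominates, up to constants, the functionals of each of $\zeta^a\langle G,t\rangle$, $\langle G,t\rangle$ and $V_t$.

**Step 2: The term $R$.** Choose unit vectors $e_t$ with $t-\bar t=|t-\bar t|e_t$. Define $z_t$ by $\mathbb P(\langle G,e_t\rangle>z_t)=1/(4\sqrt{u(t)})$, so that $z_t\gtrsim\sqrt{\log u(t)}$. Put
$$w_t=4u(t)\mathbf 1\{\zeta>\tfrac12\log u(t),\ \langle G,e_t\rangle>z_t\},\qquad\bar w=\int w_t\,d\mu.$$
Then $\mathbb Ew_t=1$, and $0\le\bar w\le12$ by (3). Consequently,
$$\mathbb P(W=t\mid\zeta,G)=\mu(t)\Big(1+\frac{w_t-\bar w}{12}\Big)$$
defines a selector with law $\mu$. The process $U_t=\zeta^a\langle G,t-\bar t\rangle$ satisfies $\int U_t\,d\mu=0$ identically. By (F1),
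$$F\gtrsim\mathbb EU_W=\frac1{12}\int\mathbb E[w_tU_t]\,d\mu\gtrsim\int|t-\bar t|\log^{1/\theta}u\,d\mu.$$
The last integral is $\gtrsim D$ because $u\ge2$. It differs from $R$ by $2D\int\log^{1/\theta}u\,d\mu\lesssim D$. Thus $D\lesssim R\lesssim F$.

**Step 3: Gaussian rates at all levels.** By the definition of $r_n$,
$$\mu\{s:|s-t|<r_n(t)\}\le e^{-2^n}.\tag{9}$$
Lemma 3, applied to $\langle G,t\rangle$ with $\sigma_n=r_n$, gives $\sum_n2^{-an}b_n\lesssim F$.

**Step 4: Removing coarse scales.** Call $(n,k)$ *fine* if $2^k\le De^{\kappa2^n}$, and let $\mathcal G$ be generated by the fine fields. For fixed $n$ and $t$, write a block maximum as $\max(z,z')$, where $z$ is the maximum over its fine scales and $z'$ the maximum over the others. Then
$$z'+z\mathbf 1\{z'=0\}\le\max(z,z')\le z'+z.$$
The variable $z'$ is independent of $\mathcal G$, and $\mathbb P(z'>0)\le Le^{-4\kappa2^n}\le1/2$. Therefore
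$$\mathbb E[\max(z,z')\mid\mathcal G]-\mathbb E\max(z,z')\ge z/2-\mathbb Ez.$$
Summing over blocks and using (8), we obtain
$$\mathbb E[V^n_t\mid\mathcal G]-\mathbb EV^n_t\ge\frac12\max_{k:(n,k)\text{ fine}}Z^{n,k}_t-2De^{-3\kappa2^n}.\tag{10}$$

**Step 5: A Gaussian minorant.** Call $(n,t)$ *active* if $n\ge n_0$, $t\in\operatorname{supp}\mu$ and $0<r_n(t)\le De^{\kappa2^n}$. For such a pair, $r_n(t)$ is a distance in $T$. Thus $k(n,t)=\lfloor\log_2r_n(t)\rfloor$ belongs to $\mathcal K$, and $(n,k(n,t))$ is fine. Define the finite sums
$$H_t=\sum_{n:(n,t)\text{ active}}2^{an+k(n,t)}G^{n,k(n,t)}_t,\qquad\phi(t)=\sum_{n:(n,t)\text{ active}}2^{n/\theta+k(n,t)}.$$
Using $x_+\ge x$ in (10) at active pairs, and $x_+\ge0$ elsewhere, gives
$$\mathbb E[V_t\mid\mathcal G]\ge\tfrac12\big(H_t-\tau\phi(t)\big)-CD,\qquad t\in T.\tag{11}$$

Let $(n,t)$ be active, let $k=k(n,t)$, and suppose $|s-t|\ge r_n(t)$. The field $G^{n,k}$ enters $H_s$ either with coefficient $2^{an+k}$ or not at all. By Lemma 5,
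$$\mathbb E(G^{n,k}_s-G^{n,k}_t)^2\ge2(1-e^{-1/4})\ge1/4,$$
and $\mathbb E(G^{n,k}_t)^2=1$. Since distinct fields are independent, in both cases $\|H_s-H_t\|_2\ge2^{an+k-1}$.

By (9), Lemma 3 applies with $\sigma_n(t)=2^{an+k(n,t)-1}$ at active pairs and $\sigma_n(t)=0$ elsewhere. It gives $F_H(\mu)\ge\frac1{96}\int\phi\,d\mu$. Now (11), (F2) and (F3) yield
$$F_V(\mu)\ge\frac12\Big(\frac1{96}-\frac1{200}\Big)\int\phi\,d\mu-CD.$$
Together with Step 2, this shows $\int\phi\,d\mu\lesssim F$.

**Step 6: Conclusion.** Active pairs contribute at most $2\int\phi\,d\mu$ to $\sum_{n\ge n_0}b_n$. Any other pair that contributes has $e^{\kappa2^n}<r_n(t)/D\le u(t)$. These pairs contribute at most
$$D\int u(t)\sum_{n:\,\kappa2^n<\log u(t)}2^{n/\theta}\,d\mu(t)\lesssim R.$$
This proves (4).

Let $n_*=\min(n_0,n_1)$, so that $2^{n_*}\lesssim\ell$. By (4) and Lemma 2, $\Gamma(\mu)\lesssim F+\sum_{n\le n_*}b_n$. The last sum is $\lesssim\ell^aF$ by Step 3, and $\lesssim\ell^{1/\theta}D$ by (3). This proves (5). ∎

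### B.4 Proof of Corollary 1

Minimality of $n_0$ gives $e^{2^{n_0}}<(2L)^{2/\kappa}\le(\log N)^{C_0}$ for an absolute $C_0$. Let $\mu$ be uniform on $A$, and let $n$ be maximal with $e^{2^n}<|A|$. Then $n\ge n_0$, $2^n\ge\frac12\log|A|$, and $r_n\ge\varepsilon$ on $A$. Apply (4) and (F1). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

**Step 1: Fourier energy.** Expand $X_{\iota(x)}=\sum_\omega\hat X(\omega)e^{\mathrm i\langle\omega,x\rangle}$ over integer vectors $\omega\in(-P/2,P/2]^j$, and put $w(\omega)=\mathbb E|\hat X(\omega)|^2$. With $h_0=2\pi/P$, Parseval's identity for the increments in direction $l$ gives
$$\sum_\omega w(\omega)|e^{\mathrm ih_0\omega_l}-1|^2\le h_0^2.$$
Since $|e^{\mathrm iy}-1|\ge2|y|/\pi$ on $[-\pi,\pi]$,
$$\sum_\omega w(\omega)|\omega|^2\le\pi^2j/4.\tag{12}$$

**Step 2: Linearizing on a cube.** Write the Walsh expansion
$$X_{\iota(x+h\sigma)}=\sum_{J\subset[j]}c_J(x,h)\prod_{l\in J}\sigma_l.$$
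The constant coefficient has mean zero. Each coefficient of degree one is an average of halves of edge increments, so $\mathbb E|c_{\{l\}}|\le h$. Bounding the maximum of the remaining terms by their Euclidean norm over the $2^j$ vertices gives
$$\Big(\mathbb E\max_{Q(x,h)}X-hj\Big)_+^2\le2^j\sum_{|J|\ge2}\mathbb E|c_J(x,h)|^2.\tag{13}$$

**Step 3: Summing over scales.** Use $e^{\mathrm ih\omega_l\sigma_l}=\cos(h\omega_l)+\mathrm i\sigma_l\sin(h\omega_l)$ and Parseval's identity to get
$$\operatorname*{avg}_x\mathbb E|c_J(x,h)|^2=\sum_\omega w(\omega)\prod_{l\in J}\sin^2(h\omega_l)\prod_{l\notin J}\cos^2(h\omega_l).$$
The sum of the products over $|J|\ge2$ is the probability that at least two of $j$ independent events, with probabilities $\sin^2(h\omega_l)$, occur. It is at most $\min\{1,h^4|\omega|^4\}$. Since $\mathcal H$ is a geometric progression of ratio $2$,
$$\sum_{h\in\mathcal H}h^{-2}\min\{1,h^4|\omega|^4\}\le\tfrac83|\omega|^2.$$
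Divide (13) by $h^2j$, average over $x$, and sum over $h$. By (12), the result is at most $(2\pi^2/3)2^j\le7\cdot2^j$.

If $M=2^j$, some pair $(x,h)$ therefore has
$$\mathbb E\max_{Q(x,h)}X\le h\sqrt j(\sqrt j+\sqrt7)\le4\sqrt j\operatorname{diam}Q(x,h).\qquad∎$$

### C.2 Proof of Theorem 3

**Upper bound.** Let $W$ maximize $Y+m$, and let $\mu$ be its law. By Lemma 1 and (5), $\mathbb EY_W\le KF_{X^*}(\mu)$ with $K=C\ell^a$. Hence
$$\mathbb E\max(Y+m)\le F_{KX^*}(\mu)+\int m\,d\mu\le\mathbb E\max(KX^*+m).$$

**Lower bound.** Taking $m=0$ and the supremum over $Y$ in (1) shows that $K_\theta(T)\ge1$. This settles $d=1$.

For $d\ge2$, let $j\ge1$ be maximal subject to $2j\le d$ and $j(2^j+2)\le\log_2N$. Then $j\asymp\ell$, and $T=T_{j,2^j}\subset\mathbb R^d$ has at most $N$ points. Given $X\in\mathcal S_\theta(T)$, (2) and Theorem 2 provide a $j$-cube $Q$ with $\mathbb E\max_QX\lesssim\sqrt j\operatorname{diam}Q$. Apply (1) on $Q$ to the process of Lemma 4. It follows that $K\gtrsim j^a$. ∎

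### C.3 Proof of Corollary 2

Write $\varrho$ for the metric. Embed $T$ by a map $f$ with $\varrho(s,t)/c_2(T)\le|f(s)-f(t)|\le\varrho(s,t)$. Then
$$\mathcal S_\theta(f(T))\subset\mathcal S_\theta(T)\subset c_2(T)\,\mathcal S_\theta(f(T)),$$
and Theorem 3 gives the upper bound.

Conversely, suppose $X$ satisfies (1). Apply it on $\{s,t\}$ to $Y_x=c\,\epsilon\varrho(x,s)$, where $\epsilon$ is a random sign. This gives $\varrho(s,t)\lesssim K\,\mathbb E|X_s-X_t|$. Since $\|X_s-X_t\|_2\lesssim\varrho(s,t)$, the map $t\mapsto X_t\in L_2$ has distortion $\lesssim K$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 4

**Part (i).** The first inequality is (6). Let $\Delta=\operatorname{diam}A$, so that $\Delta/2\le e(A)\le\Delta$ and $D\le\Delta$. By (F1), $\mathbb EX^*_W=F_{X^*}(\mu)$. In view of (5), it suffices to prove $\mathsf C(A,\mu)\lesssim\Delta+\Gamma(\mu)$.

For $i\ge1$ and $t\in\operatorname{supp}\mu$, let $\nu_i(t)$ be the least $n$ with $r_n(t)\le2^{-i-3}\Delta$. Give $t$ the $i$-th label $(\nu_i(t),\pi_{\nu_i(t)}(t))$. At level $k$, group points by their first $k$ labels, and make points outside the support singletons. These partitions increase. By (7), their cells have diameter at most $2^{-k}e(A)$, so any point of a cell can serve as its center.

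Assign weight $e^{-2^{n+1}}$ to a label $(n,x)$ with $x\in T_n$. The weights sum to at most $\sum_ne^{-2^n}<1$. If $q_k(t)$ is the product of the weights of the first $k$ labels of $t$, then $\mathbb E[q_k(W)/\mu([W]_k)]\le1$. Moreover,
$$\log\Big(A_\theta+\frac1{\mu([W]_k)}\Big)\le\log\frac1{q_k(W)}+\log\Big(A_\theta+\frac{q_k(W)}{\mu([W]_k)}\Big).$$
Since $\log^{1/\theta}(A_\theta+x)\lesssim1+x$, the $k$-th expectation in (6) is at most a constant times
$$1+\mathbb E\Big(\sum_{i\le k}2^{\nu_i(W)}\Big)^{1/\theta}\lesssim1+\sum_{i\le k}2^{(k-i)/2}\,\mathbb E2^{\nu_i(W)/\theta}.$$
Here we used $\sum_{i\le k}x_i\lesssim\max_{i\le k}2^{\theta(k-i)/2}x_i$ for $x_i\ge0$. Summing over $k$ gives
$$\mathsf C(A,\mu)\lesssim\Delta+\mathbb E\sum_{i\ge1}2^{-i}\Delta\,2^{\nu_i(W)/\theta}.$$
Indices with $\nu_i(t)=0$ contribute at most $\Delta$. If $\nu_i(t)=n\ge1$, then $2^{-i}\Delta<8r_{n-1}(t)$, so all such indices together contribute at most $16\cdot2^{n/\theta}r_{n-1}(t)$. Hence $\mathsf C(A,\mu)\lesssim\Delta+\sum_nb_n$.

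**Part (ii).** Take $T$, $j$ and $Q$ as in the lower bound of Theorem 3, and set $A=Q$. The convex function
$$m\mapsto\mathbb E\max_Q(X+m)-\operatorname*{avg}_Qm$$
is unchanged by adding a constant to $m$ and is at least $\max m-\operatorname{avg}m$. It therefore attains its minimum. Since ties have probability zero, it is differentiable, with partial derivatives $\mathbb P(W=t)-2^{-j}$. At a minimizer, $W$ is thus uniform on $Q$.

By Lemma 4, every admissible cell at level $2$ has mass at most $e^{-j/8}$. The term $k=2$ in (6) then gives $\mathsf C(Q,\mu)\gtrsim j^{1/\theta}\operatorname{diam}Q$. On the other hand, $\mathbb EX_W\le\mathbb E\max_QX\lesssim\sqrt j\operatorname{diam}Q$. ∎

### D.2 Proof of Corollary 3

For best-of-$n$, condition on the candidates and apply (1) on $\{t_1,\dots,t_n\}$. For the regularized value, let $\gamma_t$ be independent standard Gumbel variables, shifted to have mean zero. For every $x\in\mathbb R^T$,
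$$\lambda\log\int e^{x_t/\lambda}\,d\pi_0(t)=\mathbb E\max_{t\in\operatorname{supp}\pi_0}\{x_t+\lambda\log\pi_0(t)+\lambda\gamma_t\}.$$
Apply (1) conditionally on $(\gamma_t)$. ∎
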